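# A Non-Recursive Lower Bound for Learning Frontier-to-Root Lexical-Functional Grammars from Grammatical Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Shimizu, Nishino and Hitotsumatsu showed that frontier-to-root lexical-functional grammars with a reversible underlying context-free grammar can be identified in the limit from pairs of skeletons and f-trees. In this paper, we show that this result needs ungrammatical sentences among the data. Under the usual uniqueness condition, we construct grammars which their algorithm identifies from grammatical examples, but for which no computable function of the grammar size bounds the number of examples needed. For other grammars no finite number suffices. These lower bounds hold for every learner that identifies the finite grammars of the class, even if sentences within a fixed edit distance of grammatical ones are admitted. They are tight: if the admitted distance tends to infinity with the sentence length, however slowly, the algorithm learns the grammatical sentences and their structures for every grammar of the class. We also answer the normal form question of those authors in the negative.

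## 1 Introduction

In 1982, R. M. Kaplan and J. Bresnan introduced lexical-functional grammars (LFGs) [8]. In an LFG, a context-free grammar (CFG) proposes sentences, and well-formedness conditions on functional structures reject some of them. In 1990, T. Nishino defined the subclass of frontier-to-root LFGs (FRLFGs) [10, 11]. Y. Sakakibara, extending the work of D. Angluin on automata [2], showed that reversible CFGs can be learned from the skeletons of their derivation trees [13]. In 1992, N. Shimizu, T. Nishino and S. Hitotsumatsu combined these ideas in an algorithm LA for FRLFGs whose underlying CFGs are (extended) reversible [14]. They asked whether every FRLFG is equivalent to one of this form.

The theorem of [14] holds when the learner is shown all derivations of the underlying CFG, including those that the well-formedness conditions reject. For a reversible grammar, two well-chosen examples per rule are then enough. It is natural to ask for the same theorem when only grammatical sentences are shown. In this paper, we determine how far one can go in this direction.

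1. From a word $w$ in a finitely presented group we construct a reversible FRLFG $G_w$ with $O(|w|)$ rules. LA identifies $G_w$ from grammatical examples iff $w=1$ in the group. For a suitable group, the number of examples needed when $w=1$ has no computable bound, however the examples are chosen. The lower bound applies to every learner that identifies all finite reversible FRLFGs. It survives if sentences with at most $k$ errors are added to the data, for any fixed $k$ (Theorem 1 and Corollary 1).
2. If the data include the derivations with at most $d(n)$ errors in a sentence of length $n$, where $d$ is nondecreasing and unbounded, then LA learns the grammatical examples of every reversible FRLFG. For computable $d$, the number of examples needed has a computable bound (Theorem 2).
3. Some FRLFG is not equivalent, in the sense of [14], to any extended reversible FRLFG (Theorem 3).

The first result assumes the usual uniqueness condition of LFG, stated as (U) in Section 3. The other two do not depend on how well-formedness is defined.

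We now describe the closest earlier work. Obstructing identification by finite sublanguages is due to E. M. Gold [7], and was developed by L. Blum and M. Blum [4] and by Angluin [1]. For CFGs learned from strings, C. de la Higuera showed that characteristic samples of polynomial size do not exist in general [5]. M. Arenas, P. Barceló, L. Cofré and A. Kozachinskiy showed that no computable number of adversarially chosen strings guarantees language generation for a given pair of CFGs [3]. These two results concern strings without structure, and the classical undecidability results for LFGs concern a richer formalism (see [16]). In our setting every example displays its skeleton and f-tree, a helpful teacher may choose the examples, and the unfiltered grammar is easy to learn.

The connection between reversible automata and subgroups of free groups is known [12, 15]. The idea of making a structure collapse exactly when $w=1$ comes from the Adian–Rabin theorem (see [9]).

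## 2 Basic Definitions

We mostly keep the notation of [14]. Let $Gr=(NA,TA,P,S)$ be a CFG. A *derivation tree from* $A\in NA$ has root label $A$ and leaves labeled by terminals or $\varepsilon$. It is *complete* if $A=S$. Its *yield* is the string of its leaf labels. Its *skeleton* is obtained by replacing every internal label by one symbol $\sigma$. By a *subtree* we always mean one rooted at an internal node. A *context* $C$ is a tree with one hole, and $C[t]$ is the result of filling the hole with $t$. The CFG is *cycle-free* if no nonterminal derives itself in one or more steps.

**Definition 1** A CFG is *invertible* if no two productions have the same right-hand side. It is *reset-free* if it has no two productions $A\to\alpha B\beta$ and $A\to\alpha B'\beta$ with distinct nonterminals $B,B'$. It is *reversible* if it has both properties. It is *extended reversible* if it becomes reversible when the productions $S\to a$ with $a\in TA\cup\{\varepsilon\}$ are removed.

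In an invertible CFG, a skeleton belongs to at most one derivation tree, because the labels are determined from the leaves upwards. The root label of this tree, if the tree exists, is the *type* of the skeleton. We write $t\sim t'$ if the skeletons $t$ and $t'$ have types and these are equal.

**Lemma 1** *In a reversible CFG, the following hold for skeletons $t,t'$ that are not single leaves.*

(a) *If $t\sim t'$ and $C[t]$ has a type, then $C[t]\sim C[t']$.*

(b) *If $C[t]\sim C[t']$, then $t\sim t'$.*

*Proof.* For (a), substitute one derivation tree for the other. For (b), suppose first that the hole is a child of the root. The two root productions have the same left-hand side and agree at every other child. By reset-freeness they agree at the hole. The general case follows by induction on the depth of the hole. □

The *edit distance* of two strings is the least number of insertions, deletions and substitutions of letters that turn one into the other.

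Next let $\Gamma=\langle X\mid R\rangle$ be a finitely presented group, where $R$ is a set of nonempty words over $X^{\pm}=X\cup X^{-1}$. Let $F$ be the free group on $X$.

**Definition 2** For $\rho\ge0$, let $H_\rho$ be the subgroup of $F$ generated by the elements $g^{-1}rg$ with $r\in R$ and $|g|\le\rho$. The *radius* $\mathrm{rad}(w)$ of a word $w$ over $X^\pm$ is the least $\rho$ with $w\in H_\rho$, or $\infty$ if there is none.

Thus $\mathrm{rad}(w)<\infty$ iff $w=1$ in $\Gamma$. Also $H_\rho\subseteq H_{\rho+1}$, and $a^{-1}H_\rho a\subseteq H_{\rho+1}$ for $a\in X^\pm$. The radius is an algebraic form of the isodiametric function studied by S. M. Gersten [6].

We use two classical facts [9]. Membership in a finitely generated subgroup of $F$ is decidable, uniformly in the generators (Nielsen). Some finitely presented group has an undecidable word problem (Novikov and Boone).

## 3 Frontier-to-Root Lexical-Functional Grammars

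In this section, we recall FRLFGs and the algorithm LA, and we fix the learning model.

**Definition 3** An *FRLFG* $G=(NA,TA,S,FN,FV,AR)$ consists of nonterminals, terminals, a start symbol, *function names*, *function values*, and finitely many rules

$$A\to(B_1,E_1)\cdots(B_n,E_n).$$

If $n\ge2$, some $B_i$ must be a nonterminal. If $n=1$, then $B_1=\varepsilon$ is allowed. Each $E_i$ is a nonempty finite set of *assignments*. These have the form $(\uparrow\alpha):=\ \downarrow$ if $B_i\in NA$, and $(\uparrow\alpha):=V$ with $V\in FV$ otherwise. Here $\alpha$ is a string of at most two function names, and we write $\uparrow$ alone if it is empty. Each $E_i$ is a singleton, except possibly when $n=1$ and $B_1\notin NA$. Erasing the assignments gives the *underlying CFG*. It must be cycle-free, and different rules must give different productions.

We call $G$ *reversible* or *extended reversible* if its underlying CFG is so. The derivation trees of that CFG are the *c-trees* of $G$.

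Each internal node of a c-tree has an *f-tree* $\$(f_1,\dots,f_l)$, with one $f_j$ for each assignment of the rule used at the node. The assignments are taken from left to right, and in a fixed order within each $E_i$. The tree $f_j$ is a chain of nodes spelling $\alpha$, placed above the f-tree of the corresponding child or above a leaf $V$. The *address* of a leaf of an f-tree is the string of function names on the path from the root to it.

The *well-formed* f-trees are those satisfying uniqueness, completeness and coherency. The paper [14] names these conditions and refers to [11] for details. We take them in their standard LFG meaning [8]. Our constructions use only ordinary features, with no predicates or governable functions, so completeness and coherency are vacuous. All that we assume is the following case of uniqueness.

> **(U)** Suppose that an f-tree uses only ordinary features, and that no leaf address is a proper prefix of another. Then it is well-formed iff any two leaves with the same address have the same value.

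**Definition 4** An *example* of $G$ is the pair formed by the skeleton of a complete c-tree and the f-tree of its root. It is *grammatical* if the f-tree is well-formed. We write $Ex(G)$ for the set of examples, $Wf(G)$ for the set of grammatical examples, and $L(G)$ for the set of yields of the latter. We call $G$ *finite* if $Ex(G)$ is finite.

For a function $d$ on the non-negative integers, $Near_d(G)$ is the set of examples whose yield is within edit distance $d(|x|)$ of some $x\in L(G)$. We write $Near_k(G)$ if $d$ is the constant $k$.

We have $Wf(G)\subseteq Near_d(G)\subseteq Ex(G)$. If $Ex(G')\subseteq Ex(G)$, then $Wf(G')=Ex(G')\cap Wf(G)$. In a reversible $G$, a skeleton determines its c-tree and f-tree. We therefore identify the c-trees of a reversible target grammar with their skeletons, and its complete c-trees with its examples.

Given a finite nonempty set $T$ of examples, LA works as follows [14]. It creates a start symbol, a nonterminal for each subtree of the skeletons in $T$, and the productions that derive exactly these skeletons. It merges two nonterminals whenever they violate invertibility or reset-freeness. Finally it reads the assignments off the f-trees. We write $LA(T)$ for the result. We omit the separate treatment in [14] of complete skeletons of the form $\sigma(a)$. It serves the extended reversible case, and such skeletons do not occur in our lower bounds.

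The next two lemmas are essentially the argument of [13, 14].

**Lemma 2** *If $G$ is reversible and $T\subseteq Ex(G)$ is finite and nonempty, then $LA(T)$ is a reversible FRLFG and $T\subseteq Ex(LA(T))\subseteq Ex(G)$.*

*Proof.* Map each initial nonterminal to its type in $G$, and the start symbol to $S$. This sends productions to productions. Since $G$ is reversible, two nonterminals that LA merges have the same image. So the map survives every merge.

Each internal node of a c-tree has its own $\$$-node in the f-tree, so an example shows the assignments used at each node. Hence every rule of $LA(T)$ maps to a rule of $G$ with the same assignments. This gives the second inclusion and cycle-freeness. Merging loses no derivation, and it stops only when the grammar is reversible. □

**Lemma 3** *Let $G$ be reversible, and choose a c-tree $t_Y$ from each nonterminal $Y$. For a rule $r$, let $t_r$ be the c-tree with $r$ at the root and $t_Z$ at each nonterminal $Z$ of its right-hand side. Let $T\subseteq Ex(G)$ be finite and contain $t_S$. If $t_r\sim t_Y$ in $LA(T)$ whenever $r$ has left-hand side $Y$, then $Ex(LA(T))=Ex(G)$.*

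*Proof.* By Lemma 1(a) and induction, every c-tree $t$ of $G$ from $Y$ satisfies $t\sim t_Y$ in $LA(T)$. So every complete skeleton of $G$ is a complete skeleton of $LA(T)$. By Lemma 2 it receives the same f-tree there, and $LA(T)$ has no other examples. □

In particular, $2|AR|$ examples suffice if all of $Ex(G)$ is available. Discard the useless nonterminals, choose for each $Y$ a context $C_Y$ such that $C_Y[t_Y]$ is complete, with $C_S$ trivial, and take the trees $C_Y[t_Y]$ and $C_Y[t_r]$. Lemma 1(b) gives the hypothesis of Lemma 3.

**Definition 5** A *learner* is any function, computable or not, from finite sequences of examples to FRLFGs. Let $D\subseteq Ex(G)$ be nonempty. The learner *identifies $G$ from $D$* if, on every infinite sequence with range $D$, all but finitely many of its conjectures generate $L(G)$. A *locking sequence* is a nonempty finite sequence over $D$ such that the conjecture generates $L(G)$ on this sequence and on all its extensions over $D$.

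This criterion is weaker than that of [14], which makes the lower bounds stronger. We consider only targets with $L(G)\neq\emptyset$.

A learner that identifies $G$ has a locking sequence [4]. Otherwise we could alternately append the next member of $D$ and an extension on which the learner errs. The *number of examples that the learner needs* for $G$ is the least number of distinct examples in a locking sequence, or $\infty$ if there is none. It counts the examples of the most helpful teacher and ignores their lengths.

## 4 The Lower Bound

In this section, we assume (U). We fix a presentation $\Gamma=\langle X\mid R\rangle$ and an integer $k\ge0$. Let $w$ be a word over $X^\pm$ of length $n\ge1$.

The grammar $G_w$ will use agreement to copy words between constituents. A merge made on one side of a copy then forces a merge on the other side. In this way LA is made to derive consequences of the relators, and it finds no recursion until it has derived $w=1$.

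Let $\Sigma=X^\pm\cup\{e\}$, where $e$ is a new letter. Let $\pi:\Sigma^*\to F$ be the homomorphism that erases $e$. Put

$$\Theta=\{(r,e^{|r|})\mid r\in R\}\ \cup\ \{(aa^{-1},ee),\ (ae,ea)\mid a\in X^\pm\}.$$

We define the following sets of pairs of words, called *links*. Each link is also used as a nonterminal.

- The *open* links are $M_0=\Theta\cup\{(\varepsilon,\varepsilon)\}$ and $M_a=\{(\varepsilon,a)\}$ for $a\in\Sigma$.
- The *closed* links are $N_a=\{(w,\varepsilon),(e^n,a)\}$ for $a\in\Sigma$.

The other nonterminals are $S$, $O$, $A_i$ and $B_{i,x}$. Here $i\in\{1,2\}$, and $x$ ranges over the suffixes of the $i$-th components of the pairs in the links. We set

$$FN=\{P_1,P_2,\mathrm{NEXT},\mathrm{PAD}\},\qquad FV=\Sigma\cup\{\#\}.$$

The terminals are a letter $c$ and some *markers*.

There is one rule $O\to(c,\{\uparrow:=\#\})$. Every other rule has an underlying production

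$$Y\to m^{k+1}c^{k+1}\gamma,$$

where $m$ is a marker and $\gamma$ consists of one or two nonterminals. These rules are listed below. In the table, $i\in\{1,2\}$, $a\in\Sigma$, $M$ is a link, and "pad" stands for $(\uparrow\mathrm{PAD}):=\#$.

| Line | $Y$ | $\gamma$ | One rule for each | On each $m$ | On each $c$ | On each symbol of $\gamma$ |
|---|---|---|---|---|---|---|
| 1 | $A_i$ | $A_i$ | $i,a$ | $(\uparrow P_i):=a$ | pad | $(\uparrow\mathrm{NEXT}):=\ \downarrow$ |
| 2 | $A_i$ | $O$ | $i$ | pad | pad | $(\uparrow P_i):=\ \downarrow$ |
| 3 | $B_{i,ax}$ | $B_{i,x}$ | $B_{i,ax}$ | $(\uparrow P_i):=a$ | pad | $(\uparrow\mathrm{NEXT}):=\ \downarrow$ |
| 4 | $B_{i,\varepsilon}$ | $O$ | $i$ | pad | pad | $(\uparrow P_i):=\ \downarrow$ |
| 5 | $M$ | $M$ | open $M$, $a$ | $(\uparrow P_1):=a$ | $(\uparrow P_2):=a$ | $(\uparrow\mathrm{NEXT}):=\ \downarrow$ |
| 6 | $M$ | $B_{1,u}B_{2,v}$ | $M$, $(u,v)\in M$ | pad | pad | $\uparrow:=\ \downarrow$ |
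| 7 | $S$ | $A_iM$ | $i,M$ | pad | pad | $\uparrow:=\ \downarrow$ |

The rules of line 3 with the same $i$ and $a$ share a marker. Every other rule in the table has a marker of its own. This defines $G_w$.

For fixed $\Gamma$ and $k$, the grammar has $O(n)$ rules. The sets $TA$, $FN$, $FV$ and the maximum rule length, which the learner of [14] is told, do not depend on $w$. A right-hand side determines its rule, and different rules with the same left-hand side have different markers. So $G_w$ is reversible. It is cycle-free because every rule produces a terminal.

We now describe its c-trees. Those from $A_i$ correspond to the words $x\in\Sigma^*$, read along the rules of line 1 from the root downwards. We denote them by $\langle x\rangle_i$. A c-tree $t$ from a link $M$ is given by a word $y$, read along the rules of line 5, and a pair $(u,v)\in M$. The word $y$ is empty if $M$ is closed. We call $t^1=yu$ and $t^2=yv$ the *tracks* of $t$. A complete c-tree joins some $\langle x\rangle_i$ and some such $t$ by a rule of line 7. We denote it by $[\langle x\rangle_i,t]$.

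**Lemma 4**

(a) *The tree $[\langle x\rangle_i,t]$ is grammatical iff $x=t^i$. In particular, $L(G_w)$ is infinite.*

(b) *If $Ex(G')\subseteq Ex(G_w)$, then $Near_k(G')=Wf(G')$.*

*Proof.* (a) Every leaf address has the form $\mathrm{NEXT}^jP_1$, $\mathrm{NEXT}^jP_2$ or $\mathrm{NEXT}^j\mathrm{PAD}$, so (U) applies. All leaves of the third kind have the value $\#$. The tree $\langle x\rangle_i$ writes the letters of $x\#$ at the addresses $P_i$, $\mathrm{NEXT}\,P_i$, $\mathrm{NEXT}^2P_i$, and so on. In the same way, $t$ writes $t^1\#$ using $P_1$ and $t^2\#$ using $P_2$. So the f-tree is well-formed iff $x\#$ and $t^i\#$ agree at all common positions. Since $\#\notin\Sigma$, this means $x=t^i$.

(b) It suffices to show that distinct complete c-trees of $G_w$ have yields at distance greater than $k$. Let $m_1,\dots,m_l$ be the markers of the rules of a complete c-tree in preorder. This sequence determines the tree, since rules with the same left-hand side have different markers. The yield is

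$$m_1^{k+1}c^{j_1}\cdots m_l^{k+1}c^{j_l},\qquad j_1,\dots,j_l\ge k+1.$$

Suppose that at most $k$ edits turn it into the yield of a second tree. Each of the $2l$ blocks keeps at least one letter, so $m_1c\cdots m_lc$ is a subsequence of the second yield. The letters $c$ force the $m_j$ into different marker blocks. Hence the first marker sequence is a subsequence of the second. By symmetry the sequences are equal, and so are the trees. □

**Lemma 5** *If $w=1$ in $\Gamma$, there is a finite $T_0\subseteq Wf(G_w)$ such that $Ex(LA(T))=Ex(G_w)$ for every finite $T$ with $T_0\subseteq T\subseteq Ex(G_w)$.*

*Proof.* For c-trees $t,t'$ of $G_w$, write $t\approx t'$ if there is a finite nonempty *witness* $T_1\subseteq Wf(G_w)$ such that $t\sim t'$ in $LA(T)$ for all finite $T$ with $T_1\subseteq T\subseteq Ex(G_w)$. This relation is symmetric, and it is transitive because we can take the union of two witnesses.

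Any two grammatical trees are related, and any subtree of a grammatical tree is related to itself. By Lemma 4(a), every c-tree from a nonterminal other than $S$ is such a subtree. Lemma 1 gives two further properties.

- If $t\approx t'$ and $C[t]\approx C[t]$, then $C[t]\approx C[t']$.
- If $C[t]\approx C[t']$, then $t\approx t'$.

Let $s,t$ be c-trees from the same link. We claim that, for $i=1,2$,

$$s\approx t\iff\langle s^i\rangle_i\approx\langle t^i\rangle_i.\tag{1}$$

Put $p=\langle s^i\rangle_i$ and $q=\langle t^i\rangle_i$. The trees $[p,s]$ and $[q,t]$ are grammatical and have the same root rule. If $s\approx t$, then $[p,t]\approx[p,s]\approx[q,t]$, so $p\approx q$. If $p\approx q$, then $[q,s]\approx[p,s]\approx[q,t]$, so $s\approx t$. This proves (1).

The link $M_0$ has a c-tree with tracks $(x,x)$ for every $x\in\Sigma^*$. By (1), the condition $\langle x\rangle_i\approx\langle x'\rangle_i$ is therefore independent of $i$. Denote it by $x\simeq x'$. This is an equivalence relation on $\Sigma^*$ with the following properties.

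1. If $x\simeq x'$, then $ax\simeq ax'$. This is substitution below a rule of line 1.
2. We have $x\simeq x'$ iff $xa\simeq x'a$. Apply (1) to the c-trees from $M_a$ with tracks $(x,xa)$ and $(x',x'a)$.
3. If $(u,v)\in\Theta$, then $u\simeq v$. Apply (1) to c-trees from $M_0$ with tracks $(u,u)$ and $(u,v)$.

Thus $\simeq$ is a congruence that contains $\Theta$ and allows cancellation on the right.

Since $w=1$ in $\Gamma$, there are words $w=w_0,w_1,\dots,w_l=\varepsilon$ over $X^\pm$, each obtained from the preceding one by inserting or deleting a factor $r\in R$ or $aa^{-1}$. Let $h=\max_j|w_j|$. Modulo $\simeq$, the letter $e$ commutes with all letters, and each such factor equals the power of $e$ of the same length. Hence all the words $w_je^{h-|w_j|}$ are equivalent. In particular $we^{h-n}\simeq e^h$, and cancellation gives $w\simeq e^n$.

Now apply (1) to the two c-trees from $N_a$. We obtain $\varepsilon\simeq a$ for every $a\in\Sigma$, so all words are equivalent. By (1), any two c-trees from the same link are related. Every complete c-tree $[\langle x\rangle_i,t]$ is related to the grammatical tree $[\langle t^i\rangle_i,t]$. Each of $O$ and $B_{i,x}$ has only one c-tree. Hence any two c-trees from the same nonterminal are related.

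Choose the trees $t_Y$ of Lemma 3 with $t_S$ grammatical. Let $T_0$ consist of $t_S$ and the members of witnesses for the finitely many relations $t_r\approx t_Y$. Lemma 3 completes the proof. □

**Lemma 6** *Let $T\subseteq Wf(G_w)$ be finite and nonempty, with $2|T|\le\mathrm{rad}(w)$. Then there is a finite reversible FRLFG $G'$, with the same $TA$, $FN$, $FV$ and maximum rule length as $G_w$, such that $T\subseteq Ex(G')\subseteq Ex(G_w)$.*

*Proof.* Define equivalence relations on $\Sigma^*$ by

$$x\equiv_\rho x'\iff |x|=|x'|\ \text{ and }\ \pi(x)^{-1}\pi(x')\in H_\rho.$$

They become coarser as $\rho$ grows. The following facts are immediate from Definition 2.

(i) $x\equiv_\rho x'$ iff $ax\equiv_\rho ax'$.

(ii) $x\equiv_\rho x'$ implies $xa\equiv_{\rho+1}x'a$, and $xa\equiv_\rho x'a$ implies $x\equiv_{\rho+1}x'$.

(iii) $yu\equiv_0yv$ for all $y\in\Sigma^*$ and $(u,v)\in M_0$.

(iv) $w\equiv_\rho e^n$ iff $\rho\ge\mathrm{rad}(w)$.

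Call a c-tree $t$ from a link *exposed* if $[\langle t^i\rangle_i,t]\in T$ for some $i$. Let $J$ be the set of tracks of the exposed trees, so that $1\le|J|\le2|T|$. The partition of $J$ by $\equiv_\rho$ can become strictly coarser at most $2|T|-1$ times. So there is a $\rho\le2|T|-1$ for which $\equiv_\rho$ and $\equiv_{\rho+1}$ agree on $J$. Fix this $\rho$, and note that $\rho<\mathrm{rad}(w)$. Write $\overline{x}$ for the $\equiv_\rho$-class of $x$ in $\Sigma^*$.

For exposed trees $s,t$ from the same link, we have

$$\overline{s^1}=\overline{t^1}\iff\overline{s^2}=\overline{t^2}.\tag{2}$$

For $M_0$ this follows from (iii). For $M_a$ it follows from (ii) and the choice of $\rho$, since all four tracks lie in $J$. For $N_a$, either $s=t$ or both sides are false. The left side is then false by (iv), and the right side because $\varepsilon$ and $a$ have different lengths.

Relabel the c-trees in $T$ as follows. The root of each subtree $\langle x\rangle_i$ gets the label $(A_i,\overline x)$. The root of each subtree $t$ from a link $M$ gets the label $(M,\overline{t^1})$. All other labels are kept. Let $G'$ consist of the rules occurring in the relabeled trees, with their original assignments. Erasing the second components maps each rule of $G'$ to a rule of $G_w$. Hence $G'$ is an FRLFG, and $T\subseteq Ex(G')\subseteq Ex(G_w)$. It contains a rule of line 7, which has the maximum length.

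*The grammar $G'$ is invertible.* A right-hand side determines the original rule, and thus the original left-hand side. It remains to determine the second component, where there is one. In lines 1 and 5, it is determined by the letter $a$ and the class of the child, by (i). In line 2 it is $\overline\varepsilon$, and in line 6 it is $\overline u$.

*The grammar $G'$ is reset-free.* Two rules violating this condition have the same left-hand side and marker, so they come from one rule of $G_w$. Only lines 1, 5 and 7 have relabeled symbols on the right. In lines 1 and 5, the class of the parent determines that of the child, by (i). In line 7, the two nonterminals are $(A_i,\overline{t^i})$ and $(M,\overline{t^1})$ for an exposed $t$. Each of them determines the other, trivially if $i=1$ and by (2) if $i=2$.

*The grammar $G'$ is finite.* All words in a class have the same length, and in lines 1 and 5 this length decreases from parent to child. In line 3 the index word becomes shorter. So no nonterminal of $G'$ occurs twice on a path. □

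In the next theorem, the data for a target $G$ may be any set $D(G)$ with

$$Wf(G)\subseteq D(G)\subseteq Near_k(G).$$

**Theorem 1** *Assume* (U).

(a) *If $w=1$ in $\Gamma$, then LA identifies $G_w$ from $D(G_w)$. Its conjectures eventually have exactly the examples of $G_w$.*

(b) *Suppose that a learner identifies every finite reversible FRLFG $G'$ from $D(G')$. If $w=1$, it needs more than $\mathrm{rad}(w)/2$ examples from $D(G_w)$ for $G_w$. If $w\ne1$, it does not identify $G_w$ from $D(G_w)$.*

*Proof.* Part (a) follows from Lemma 5.

For (b), note that $D(G_w)=Wf(G_w)$ by Lemma 4(b). Suppose that a locking sequence has a set $T$ of members with $2|T|\le\mathrm{rad}(w)$. Take $G'$ from Lemma 6. By Lemma 4(b),

$$T\subseteq D(G')=Wf(G')\subseteq D(G_w).$$

Extend the locking sequence to an infinite sequence with range $D(G')$. From the end of the locking sequence on, every conjecture generates the infinite language $L(G_w)$. But $L(G')$ is finite, so the learner does not identify $G'$. This is a contradiction. If $w\neq1$, then $\mathrm{rad}(w)=\infty$, and so there is no locking sequence at all. □

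By Lemma 2, LA satisfies the hypothesis of (b). In fact, Lemmas 2 and 6 show that its conjecture remains a finite grammar until it has read more than $\mathrm{rad}(w)/2$ distinct examples.

**Corollary 1** *Assume* (U), *and let $\Gamma$ have an undecidable word problem. Then it is undecidable whether LA identifies $G_w$ from $D(G_w)$. Moreover, for every computable function $f$ there are infinitely many $w$ such that LA identifies $G_w$, but every learner as in Theorem 1(b) needs more than $f(|w|)$ examples for it.*

*Proof.* By Theorem 1, LA identifies $G_w$ iff $w=1$. Suppose that $\mathrm{rad}(w)\le2f(|w|)$ for all but finitely many words with $w=1$. After adding a constant to $f$, this holds for all of them. Then $w=1$ iff $w\in H_{2f(|w|)}$, which is decidable. This contradiction gives infinitely many $w$ with $2f(|w|)<\mathrm{rad}(w)<\infty$, and Theorem 1 applies to them. □

By the remark after Lemma 3, LA learns these same grammars from $O(|w|)$ examples when ungrammatical ones are allowed freely.

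## 5 Learning from Nearly Grammatical Examples

In this section, we show that the constant $k$ of Section 4 cannot be replaced by any nondecreasing unbounded function $d$. Here well-formedness may be an arbitrary property of f-trees. Let $G$ be a reversible FRLFG.

A c-tree is *simple* if no nonterminal occurs twice on a path from its root. We define a simple tree $red(t)$ with the same root label as $t$. For a leaf, let $red(t)=t$. For $t=Y(t_1,\dots,t_l)$, first put

$$t^\circ=Y(red(t_1),\dots,red(t_l)).$$

If $t^\circ$ is simple, let $red(t)=t^\circ$. Otherwise $Y$ labels a node of $t^\circ$ other than the root, and we let $red(t)$ be the subtree at the first such node in preorder. Note that $red(t)$ depends only on $t^\circ$.

A subtree of $red(t)$ is either $red(t)$ itself or a subtree of some $red(t_j)$. By induction, it equals $red(t')$ for a subtree $t'$ of $t$. If $t^\circ$ is not simple, then $red(t)$ itself lies in some $red(t_j)$. Therefore

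$$t^\circ\text{ not simple}\ \Longrightarrow\ red(t)=red(t')\text{ for a proper subtree }t'\text{ of }t.\tag{3}$$

Let $Q$ be the finite set of c-trees of height at most $|NA|+1$. It contains $t^\circ$ and $red(t)$ for every c-tree $t$. Let $b$ be the greatest length of a yield in $Q$, and choose $n_0$ with $d(n_0)\ge b$. Call a grammatical tree *long* if its yield has length at least $n_0$. Let $Z$ be the set of subtrees of long grammatical trees. We build a set $T_0$ in three steps.

**Step 1.** Include every grammatical tree that is not long.

**Step 2.** For each value of $red$ on the long grammatical trees, include one long grammatical tree with that value.

**Step 3.** For each $q\in\{t^\circ\mid t\in Z\}$, choose $t_q\in Z$ with $t_q^\circ=q$ and with as few nodes as possible. Include a long grammatical tree $g_q$ containing $t_q$. If $q$ is not simple, write $q=C_q[red(t_q)]$. By (3), choose a proper subtree $t'_q$ of $t_q$ with $red(t'_q)=red(t_q)$. Write $g_q=C[t'_q]$, and include also $C[C_q[t'_q]]$.

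The last tree is a complete c-tree, because $q$ and $t'_q$ have the same root label. Its yield arises from that of $g_q$ by inserting at most $b$ letters. Hence $T_0\subseteq Near_d(G)$.

Since the underlying CFG is cycle-free, two nodes on one path cannot have both the same nonterminal and the same yield length. So the trees of Step 1 have height at most $|NA|\,n_0$. Steps 2 and 3 add at most $3|Q|$ trees. Thus $T_0$ is finite, and a bound on $|T_0|$ can be computed from $G$ and $n_0$.

**Theorem 2** *Let $d$ be nondecreasing and unbounded, and let well-formedness be any property of f-trees. For every reversible FRLFG $G$ with $L(G)\ne\emptyset$, there is a finite $T_0\subseteq Near_d(G)$ such that $Wf(LA(T))=Wf(G)$ for all finite $T$ with $T_0\subseteq T\subseteq Ex(G)$. If $d$ is computable, then $|T_0|$ is bounded by a computable function of $G$.*

*Proof.* Take $T_0$ as above, and let $\sim$ refer to $LA(T)$. We prove that $t\sim red(t)$ for every $t\in Z$, by induction on the number of nodes.

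Put $q=t^\circ$. The tree $t_q$ is no larger than $t$, so the induction hypothesis applies to all proper subtrees of $t$ and of $t_q$. Since $t^\circ=t_q^\circ=q$, corresponding children of the roots of $t$, $q$ and $t_q$ are identical leaves or are related by $\sim$. The tree $t_q$ has a type because $g_q\in T$. Lemma 1(a) gives $t\sim q$. If $q$ is simple, then $q=red(t)$ and we are done.

Otherwise put $s=red(t)=red(t_q)$. The induction hypothesis gives $t'_q\sim s$. Both $C[t'_q]$ and $C[C_q[t'_q]]$ belong to $T$, so $C_q[t'_q]\sim t'_q$ by Lemma 1(b). Using Lemma 1(a) once more, we obtain

$$t\sim q=C_q[s]\sim C_q[t'_q]\sim t'_q\sim s.$$

This completes the induction.

Now let $g$ be a long grammatical tree, and let $g'$ be the tree of Step 2 with $red(g')=red(g)$. Then $g\sim g'$, so $g$ is a complete skeleton of $LA(T)$. By Lemma 2 it has the same f-tree there as in $G$. Together with Step 1, this gives $Wf(G)\subseteq Ex(LA(T))\subseteq Ex(G)$. Hence $Wf(LA(T))=Wf(G)$. □

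**Corollary 2** *Assume* (U), *and let $d$ be nondecreasing. Some learner identifies every reversible FRLFG $G$ from $Near_d(G)$ iff $d$ is unbounded.*

*Proof.* If $d$ is unbounded, use Theorem 2. If $d\le k$, use Theorem 1(b) with $D=Near_d$ and any $w\neq1$. □

In the unbounded case one can also obtain convergence to a single grammar. Run LA on all examples read so far only when a grammatical example arrives that the current conjecture does not generate. After $T_0$ has been read, the conjecture changes at most once more. The last conjecture generates every grammatical example, so it is correct by Lemma 2.

## 6 Normal Forms

In this section, we ask whether the scope of LA can be widened by replacing the target with another grammar.

In [14], two FRLFGs are *equivalent* if their underlying CFGs generate the same language and they assign the same *$\$$-free trees* to each string. The $\$$-free tree of an f-tree is obtained by removing the $\$$-nodes other than the root, so it has the same leaves. The concluding question of [14] is whether every FRLFG is equivalent to an extended reversible one.

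Consider the FRLFG $G$ whose underlying productions are, for $j=1,2,3$,

$$S\to Y_j,\qquad Y_j\to aaa\,Y_j,\qquad Y_j\to a^jZ_j,\qquad Z_j\to a.$$

Every nonterminal on a right-hand side carries $\uparrow:=\ \downarrow$. Every $a$ in a rule with index $j$ carries $(\uparrow P_1):=V_j$, where $V_1,V_2,V_3$ are distinct values. Each string $a^n$ with $n\ge2$ has exactly one c-tree. Its f-tree has $n$ leaves, all labeled by the $V_j$ with $n\equiv j+1\pmod 3$.

**Theorem 3** *Every extended reversible FRLFG differs from $G$ in the $\$$-free trees assigned to infinitely many strings. In particular, none is equivalent to $G$.*

*Proof.* Suppose that an extended reversible $G'$ agrees with $G$ on all but finitely many strings. Fix $j$. For some $n$, the grammar $G'$ has a c-tree for $a^n$ whose f-tree has exactly $n$ leaves, all labeled $V_j$. Every leaf of a c-tree contributes at least one leaf to the f-tree. So this c-tree has no $\varepsilon$-leaf, and each of its leaves carries exactly one assignment, with value $V_j$.

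A deepest internal node has only leaves as children. By Definition 3 it has just one child. Thus $G'$ has a rule $Y\to(a,E)$ in which $E$ is a single assignment with value $V_j$.

Taking $j=1,2,3$ gives three different rules. Their underlying productions are different, so their left-hand sides are different. At least two of these are not the start symbol, which contradicts extended reversibility. □

For grammatical data, LA cannot be rescued by a change of grammar even if only the string language has to be kept. Let $L_3=\{a^nb^nc^n\mid n\ge1\}$. Under (U), it has a reversible FRLFG with productions

$$S\to ABC,\qquad A\to aA\mid a,\qquad B\to bB\mid b,\qquad C\to cC\mid c.$$

The children of $S$ carry $\uparrow:=\ \downarrow$. In each recursive rule, the terminal carries $(\uparrow P_1):=V_1$ and the nonterminal carries $(\uparrow\mathrm{NEXT}):=\ \downarrow$. In the remaining rules, the terminal carries $(\uparrow P_1):=V_2$.

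**Theorem 4** *Let $G$ be any reversible FRLFG with $L(G)=L_3$. Then $L(LA(T))\ne L_3$ for every finite nonempty $T\subseteq Wf(G)$.*

*Proof.* Let $\varphi(x)=(|x|_a-|x|_b,\ |x|_b-|x|_c)$, where $|x|_a$ is the number of $a$'s in $x$. In the c-trees of $T$, relabel each internal node with label $Y$ and yield $x$ by $(Y,\varphi(x))$. The rules that occur form an FRLFG $G'$ with start symbol $(S,(0,0))$, and $T\subseteq Ex(G')$.

In each rule of $G'$, the vector on the left is the sum of the vectors on the right, where a terminal contributes its value under $\varphi$. Any one of these vectors is thus determined by the others. Since $G$ is reversible, so is $G'$. Also $\varphi$ vanishes on the yield of every complete c-tree of $G'$.

Let $K$ be the language of the underlying CFG of $LA(T)$. By Lemma 2 applied to $G'$, the map $\varphi$ vanishes on $K$. If $L_3\subseteq K$, then $L_3=K\cap a^+b^+c^+$ would be context-free, which it is not. Since $L(LA(T))\subseteq K$, the theorem follows. □

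## 7 Conclusion

We have shown that, under the usual uniqueness condition, the learning theorem of [14] cannot be extended to grammatical data, or to data with a bounded number of errors. Even when LA succeeds on such data, the number of examples it needs has no computable bound in the grammar size. The same is true of every learner that identifies the finite reversible FRLFGs. Any nondecreasing unbounded tolerance for errors restores the learnability of the grammatical examples. We have also shown that extended reversible FRLFGs are not a normal form for the equivalence defined in [14].

Our lower bounds concern positive data. They do not cover learners that receive negative examples, ask queries, or assume a probability distribution on the data.

## References

[1] D. Angluin, Inductive Inference of Formal Languages from Positive Data, *Information and Control*, 45, pp.117-135, 1980.

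[2] D. Angluin, Inference of Reversible Languages, *Journal of the ACM*, 29, pp.741-765, 1982.

[3] M. Arenas, P. Barceló, L. Cofré, and A. Kozachinskiy, Language Generation in the Limit: Complexity Barriers and Implications for Learning, arXiv:2511.05759, 2025.

[4] L. Blum and M. Blum, Toward a Mathematical Theory of Inductive Inference, *Information and Control*, 28, pp.125-155, 1975.

[5] C. de la Higuera, Characteristic Sets for Polynomial Grammatical Inference, *Machine Learning*, 27, pp.125-138, 1997.

[6] S. M. Gersten, Isoperimetric and Isodiametric Functions of Finite Presentations, In *Geometric Group Theory, Vol. 1*, London Mathematical Society Lecture Note Series 181, pp.79-96, 1993.

[7] E. M. Gold, Language Identification in the Limit, *Information and Control*, 10, pp.447-474, 1967.

[8] R. M. Kaplan and J. Bresnan, Lexical-Functional Grammar: A Formal System for Grammatical Representation, In *The Mental Representation of Grammatical Relations*, MIT Press, pp.173-281, 1982.

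[9] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*, Springer, 1977.

[10] T. Nishino, An Efficiently Parsable and Learnable Subclass of Lexical-Functional Grammars, *IEICE Technical Report*, 90:25, pp.55-64, 1990.

[11] T. Nishino, *Formal Methods in Natural Language Syntax*, Doctoral Dissertation, Waseda University, 1991 (cited after [14]).

[12] J.-E. Pin, On Reversible Automata, In *Proceedings of LATIN '92*, Lecture Notes in Computer Science 583, pp.401-416, 1992.

[13] Y. Sakakibara, Efficient Learning of Context-Free Grammars from Positive Structural Examples, *Information and Computation*, 97, pp.23-60, 1992.

[14] N. Shimizu, T. Nishino, and S. Hitotsumatsu, Learning Frontier-to-Root Lexical-Functional Grammars from Positive Data, *RIMS Kôkyûroku*, 790, pp.50-56, 1992.

[15] J. R. Stallings, Topology of Finite Graphs, *Inventiones Mathematicae*, 71, pp.551-565, 1983.

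[16] J. Wedekind and R. M. Kaplan, Tractable Lexical-Functional Grammar, *Computational Linguistics*, 46:3, 2020.
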